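# Tight Mistake Bounds for Hard Margin Passive-Aggressive Mahalanobis Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of mistakes of the hard margin, full covariance Passive-Aggressive Mahalanobis (PAM) algorithm. The input is a sequence of $T$ examples in the unit ball of $\mathbb R^n$, separable with a fixed margin $\gamma\in(0,1)$. On such data the Passive-Aggressive (PA) algorithm makes at most $1/\gamma^2$ mistakes. For PAM the worst case is $\Theta(\sqrt{nT\ln(1+T/n)})$, uniformly in $n\ge2$ and $T$. For fixed $n\ge3$ it is asymptotic to $(1/\gamma-1)\sqrt{(n-1)T\ln T/2}$. For $n\ge T$ we compute the limiting worst-case error rate. It is positive at every margin, and it equals one exactly when $\gamma\le(2^{1/3}-1)^{3/2}\approx0.1325$. PAM can also fail on a finite dataset. In a suitable order, four separable points in the plane cause $\Theta(\log T)$ mistakes, and six in $\mathbb R^3$ cause $\Theta(\sqrt T)$.

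## 1 Introduction

An online classifier may run for a very long time, so it matters whether its errors ever stop. The basic guarantee of this kind concerns data in the unit ball that are separable with margin $\gamma$. There the Perceptron [Novikoff, 1962] and PA [Crammer *et al.*, 2006] make at most $1/\gamma^2$ mistakes, whatever the length, order and dimension of the stream.

PAM [Nguyen *et al.*, 2011] replaces the Euclidean projection of PA by a projection in a metric learned from the data. Its authors report better accuracy than PA and state a loss bound for separable data. That bound contains a data spectral term which is at least the number of updates, so it does not show that the errors stop. They leave open how the bound can be refined, and on which data either algorithm beats the other.

We show how far any worst-case refinement can go for hard margin PAM with a full covariance matrix. The cumulative squared loss can grow linearly even in the plane. The number of mistakes is given in Table 1, where every entry is both an upper and a lower bound. For example, at margin $1/8$ PA makes at most 64 mistakes, while in high dimension PAM can be wrong on all but a vanishing fraction of the rounds.

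Table 1: Worst-case mistakes of hard margin PAM at a fixed margin. In the first three rows the worst sequence may depend on $T$.

| Data | Mistakes | Theorem |
|---|---|---|
| Any $n\ge2$ and $T$ | $\Theta(\sqrt{nT\ln(1+T/n)})$ | 1 |
| Fixed $n\ge3$ | $(1+o(1))(1/\gamma-1)\sqrt{(n-1)T\ln T/2}$ | 2 |
| $n\ge T$ | $(\rho(\gamma)+o(1))T$, with $\rho$ explicit | 3 |
| Worst fixed finite set and order, $n=2$ | $\Theta(\log T)$ | 4 |
| Worst fixed finite set and order, $n\ge3$ | $\Theta(\sqrt T)$ | 4 |
| I.i.d. on five fixed points in $\mathbb R^3$, with probabilities depending on $T$ | $\Theta(\sqrt T)$ in expectation | 5 |

One mechanism lies behind these results. A tiny loss changes the metric as much as a large one. Each such change can increase the Mahalanobis distance from the weights to the separator, and later examples can turn that distance into mistakes. The exact constants require doing so with almost no waste.

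## 2 Related Work

The Second-order Perceptron [Cesa-Bianchi *et al.*, 2005] accumulates the same kind of matrix as PAM, but only on mistakes. Confidence-Weighted learning [Dredze *et al.*, 2008] and AROW [Crammer *et al.*, 2009] also update on some correctly classified examples. The mistake bound of AROW depends on these extra updates, as do its refinements [Orabona and Crammer, 2010; Orabona *et al.*, 2015]. The concern that the matrix can grow too much already appears in the NAROW algorithm of Orabona and Crammer, which limits this growth. These results are upper bounds for other update rules. We know of no earlier lower bound for PAM.

PAM is also a variable-metric projection method, and a preconditioned Polyak step [Abdukhakimov *et al.*, 2023] for the hinge loss. Convergence theorems for variable-metric projections assume small fluctuations of the metric [Yukawa and Yamada, 2009] or summable growth [Combettes and Vũ, 2013]. PAM enforces neither. The counterexample of Reddi *et al.* [2018] for Adam is similar in spirit to ours, but relies on a preconditioner that forgets, whereas the matrix of PAM only increases.

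Our upper bounds start from two standard tools. One is an energy identity of the type used for PA and for adaptive filters [Sayed *et al.*, 2003]. The other is the log-determinant argument [Azoury and Warmuth, 2001; Cesa-Bianchi *et al.*, 2005]. Our contribution is the lower bounds and the refinements that make the two sides meet.

## 3 Worst-Case Error Analysis

### 3.1 Online Learning with Hard Margin PAM

PAM depends on an example $(x,y)$ only through $z=yx$, which we also call an example. Let $A$ be the inverse of its covariance matrix $\Sigma$. Initially $w=0$ and $A=I$. If $\ell=1-w\cdot z\le0$, nothing changes. Otherwise PAM makes the *update*

$$w'=w+\tau A^{-1}z,\qquad A'=A+zz^\top,\qquad\text{where } v=z^\top A^{-1}z,\quad \tau=\ell/v. \tag{1}$$

Thus $w'\cdot z=1$. A *mistake* is a round with $w\cdot z\le0$. Counting ties is harmless, because for a given $z$ the label can be chosen to disagree with any fixed value of $\operatorname{sign}(0)$.

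Put $\kappa=1/\gamma>1$. A sequence has *margin* $\gamma$ if all its examples satisfy $\|z\|\le1$ and $u\cdot z\ge1$ for some $u$ with $\|u\|=\kappa$. In this section we rotate the coordinates so that $u=\kappa e_1$. Let $M(n,T,\gamma)$ be the largest number of mistakes on such a sequence of at most $T$ examples in $\mathbb R^n$.

Write $d=u-w$ and $g=u\cdot z-1\in[0,\kappa-1]$. We track the Gram matrix

$$\Gamma=\begin{pmatrix}W&R\\R&V\end{pmatrix}=\begin{pmatrix}w^\top Aw&w^\top Ad\\ w^\top Ad&d^\top Ad\end{pmatrix}.$$

**Lemma 1 (Energy Identities)** *Every update satisfies*

$$W'=W+\tau(2-\ell)+1,\qquad R'=R+\tau(\ell+g-1)+g,\qquad V'=V-\tau(\ell+2g)+g^2 .$$

*Proof.* Expand (1) using $w\cdot z=1-\ell$, $d\cdot z=\ell+g$, $w'\cdot z=1$, $d'\cdot z=g$ and $\tau v=\ell$. ∎

Since $V$ starts at $\kappa^2$ and is nonnegative,

$$\sum_{\text{mistakes}}\frac1v\ \le\ \sum_{\text{updates}}\frac{\ell^2}{v}\ \le\ E:=\kappa^2+\sum_{\text{updates}}g^2\ \le\ \kappa^2+(\kappa-1)^2T. \tag{2}$$

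Let $z^\perp$ be $z$ without its first coordinate, and let $B$ be $A$ without its first row and column. Restricting $v=\max_x(2x\cdot z-x^\top Ax)$ to $x_1=0$ gives, for every vector $z$,

$$\|z^\perp\|^2/\|B\|\ \le\ v^\perp:=(z^\perp)^\top B^{-1}z^\perp\ \le\ v. \tag{3}$$

All lower bounds in this section begin by *charging* for $N$ rounds. This means presenting $s_1e_1,\dots,s_Ne_1$ with $1=s_1>\dots>s_N\ge1-\frac{1-\gamma}{2N}$. The first round is a mistake and every round is an update. At the end,

$$w=e_1/s_N,\qquad A=\operatorname{diag}(a,1,\dots,1),\quad N\le a\le N+1,\qquad V=(\kappa-1)^2N+O(1). \tag{4}$$

We also have $1-\gamma/s_N\ge(1-\gamma)/2$.

### 3.2 Order of Growth

**Theorem 1 (Tight Mistake Bound)** *Let $\beta=(1-\gamma)/4$. For all $n\ge2$ and $T\ge1$,*

$$\frac{\beta^6}{12}\sqrt{nT\ln(1+T/n)}\ \le\ M(n,T,\gamma)\ \le\ \frac2\gamma\sqrt{nT\ln(1+T/n)}.$$

*Proof. Upper bound.* Since $v\le1$, the sum of $v$ over updates is at most $2\sum\ln(1+v)=2\ln\det A\le2n\ln(1+T/n)$. Combine this with (2) by Cauchy–Schwarz, and use $E\le2\kappa^2T$.

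*Lower bound.* Charge for $N=\lceil T/2\rceil$ rounds. We keep $A$ in the form

$$A=aff^\top+\operatorname{diag}(0,c_2,\dots,c_n),\qquad f_1=1,$$

starting from $f=e_1$ and $c_j=1$. Put $h=1-\gamma\,w\cdot f$, which initially lies in $[2\beta,1]$.

Consider $z=\gamma f+\zeta e_j$ with $j\ge2$, so that $u\cdot z=1$. The vector $x=A^{-1}z$ has $f\cdot x=\gamma/a$, $x_j=\zeta/c_j$, and $x_i=0$ for $i\ne1,j$. Hence

$$\ell=h-\zeta w_j,\qquad v=\gamma^2/a+\zeta^2/c_j .$$

An update on $z$ preserves the form of $A$, with

$$a'=a+\gamma^2,\quad f'=f+\frac{\gamma\zeta}{a'}e_j,\quad c_j'=c_j+\frac{a\zeta^2}{a'},\quad \zeta w_j'=h-\frac{\tau\gamma^2}{a},\quad h'=\frac a{a'}\,\zeta w_j'. \tag{5}$$

In particular, if $0\le h\le1$ then $0\le h-h'\le(1+\tau)/N$. If also $h'\ge0$, then $h'\le\zeta w_j'\le1$.

Set

$$\varphi=\sqrt{(n/T)\ln(1+T/n)}\le1,\qquad \nu=\beta^2\varphi,\qquad m=\lfloor\beta^4\nu N/6\rfloor .$$

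A *pair* on coordinate $j$ consists of two examples of the above form. The first has $|\zeta_1|=\beta\sqrt{\nu c_j}$ and $\zeta_1w_j\le0$. The second has $\zeta_2=-\zeta_1/\beta$. We present $m$ pairs, staying on a coordinate while $c_j\le1/\varphi$ and then moving to the next.

A pair multiplies $c_j$ by at most $1+2\nu$, so each coordinate has room for at least $\ln(1/\varphi)/(2\nu)$ pairs. The inequality $\ln(1+t)\le t/\sqrt{1+t}$ gives $\ln(1/\varphi)\ge\frac14\ln(1+T/n)$. The $n-1\ge n/2$ coordinates therefore have room for at least $T\varphi/(16\beta^2)\ge m$ pairs.

We show by induction that $h\ge\beta$ throughout. At the start of a pair, either $w_j=0$, or $|\zeta_1|$ is at most the value of $|\zeta_2|$ in the preceding pair. In both cases $|\zeta_1w_j|\le1$, so the first loss lies in $[\beta,2]$. After that update $\beta\le\zeta_1w_j\le1$. The second loss thus lies in $(1,1+1/\beta]$, and the second example is a mistake. Both examples have $v\ge\beta^2\nu$, so each lowers $h$ by at most $3/(\beta^3\nu N)$. The total decrease is at most $\beta$, which closes the induction.

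Finally, $|\zeta|\le\beta$ and $\|f-e_1\|\le2m\beta/N\le\beta$, so $\|z\|\le\gamma+2\beta<1$. We have used $N+2m\le T$ rounds and caused at least $m+1\ge\beta^6\varphi T/12$ mistakes. ∎

The same formulas settle the squared loss. For large $T$, charge for $N=T-2$ rounds, then use $\zeta=N^{-1/2}$ followed by $\zeta=-\beta$ on coordinate 2. By (5), the first of these examples gives $w_2\ge\beta\sqrt N$, so the second has $\ell^2\ge\beta^4N$. With (2), this shows that the worst-case cumulative squared loss is $\Theta(T)$ for every $n\ge2$. The linear growth allowed by Theorem 1 of [Nguyen *et al.*, 2011] cannot be removed.

### 3.3 Controlling the Gram Matrix

The preceding construction wastes a constant fraction of $V$. To avoid this, we use mistakes whose loss is exactly one. Given $g$ and $\nu$, call $z$ a *strike* if

$$w\cdot z=0,\qquad u\cdot z=1+g,\qquad z^\top A^{-1}z=\nu .$$

When $\Gamma$ is invertible, the least value of $z^\top A^{-1}z$ subject to $(w\cdot z,d\cdot z)^\top=b$ is $b^\top\Gamma^{-1}b$. It is attained in the span of $Aw$ and $Ad$, and we call the minimizer the *least vector* for these constraints. If $\lambda_{\min}(\Gamma)=\Omega(T)$ and $b$ is bounded, the least vector has $v=O(1/T)$.

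The next lemma maintains this condition. It ignores the requirement $\|z\|\le1$, which we check in each application.

**Lemma 2 (Control)** *Let $n\ge2$. Fix $\gamma$, $g\in[0,\kappa-1)$, $\alpha\in(0,1)$ and $C,\varepsilon>0$. Suppose that $\nu=\nu(T)\in(0,1]$ and the integer $m=m(T)\ge0$ satisfy $\nu T\to\infty$, $m\le C\nu T$ and*

$$m\max\{0,\ (1+2g)/\nu-g^2\}\le\big((\kappa-1)^2\alpha-3\varepsilon\big)T. \tag{6}$$

*For large $T$, charge for $N=\lceil\alpha T\rceil$ rounds. However the next $m$ strikes are chosen, one can insert a total of $O(1)$ auxiliary examples so that $\lambda_{\min}(\Gamma)=\Omega(T)$ before every strike. Each auxiliary example has $u\cdot z=1$ and $v=O(1/T)$, and uses no new coordinate other than the second. If $g=0$, they all precede the first strike.*

*Proof.* Put $Q=u^\top Au$, $Y=R+V$ and

$$\Delta=\det\Gamma=WV-R^2=QV-Y^2 .$$

An update with $u\cdot z=1$ has $Q'=Q+1$, $Y'=Y-\tau$ and $V'=V-\tau\ell$. Therefore

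$$\Delta'\ge\Delta+\tau(2Y-\tau-\ell Q). \tag{7}$$

Let $\eta\in(0,1/2)$ be a sufficiently small constant. The first auxiliary example is $\gamma e_1+\xi e_2$, with $\xi$ chosen so that $\tau=\eta T$. This is possible by (4) when $\eta\le\alpha(1-\gamma)/2$. From then on, if $R\le0$ we present the next strike. If $R>0$ we present a *turn*, which is the least vector with $w\cdot z=1-\eta$ and $d\cdot z=\eta$.

The constants $C_1\ge1$ and $C_2$ below do not depend on $\eta$. As long as there have been at most $T$ auxiliary examples, Lemma 1 gives $V\le Q\le C_1T$, and hence $W\le2Q+2V\le4C_1T$. Also $W\ge N$, since all losses are at most one. We prove by induction that after each example following the charging,

$$\text{(i) } R\ge-\eta C_1T,\qquad\text{(ii) } V\ge\varepsilon T,\qquad\text{(iii) }\Delta\ge\eta\varepsilon T^2 .$$

(i) After charging $R\ge0$, and the first auxiliary example lowers $R$ by at most $\eta T$. A turn has $1=(u\cdot z)^2\le Qv$, so $\tau\le\eta Q$. It starts from $R>0$ and lowers $R$ by $(1-\eta)\tau$. A strike raises $R$ by $g(1+1/\nu)\ge0$.

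(ii) After charging $R=O(T)$, and all the strikes together add at most $2gCT$ to it. By (i), the sum of $\tau$ over turns is therefore at most $C_2T$. The auxiliary examples thus lower $V$ by at most $\eta(1+C_2)T\le\varepsilon T$ in total. A strike lowers $V$ by $(1+2g)/\nu-g^2$. Now (4) and (6) give $V\ge2\varepsilon T-O(1)$.

(iii) The first auxiliary example has $\ell Q=Y\ge V\ge2\varepsilon T$. By (7) it gives $\Delta'\ge\eta T(Y-\eta T)\ge\eta\varepsilon T^2$. Before a turn we have $Y>V\ge\varepsilon T\ge\eta Q\ge\tau$, so by (7) a turn does not lower $\Delta$. A strike starts from $R\le0$ and adds $o(T)$, so afterwards $|R|\le\eta C_1T$. Then $\Delta\ge(\alpha\varepsilon-\eta^2C_1^2)T^2\ge\eta\varepsilon T^2$.

By (iii), $\lambda_{\min}(\Gamma)\ge\Delta/(W+V)=\Omega(T)$. Each turn therefore has $v=O(1/T)$ and $\tau=\Omega(T)$. These values of $\tau$ sum to at most $C_2T$, so there are $O(1)$ turns, and the provisional limit of $T$ auxiliary examples is never reached. If $g=0$, strikes leave $R$ unchanged, so no turn follows a strike. ∎

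### 3.4 Fixed Dimension

**Theorem 2 (Exact Leading Constant)** *For fixed $n\ge3$ and $\gamma\in(0,1)$, as $T\to\infty$,*

$$M(n,T,\gamma)=(1+o(1))\Big(\frac1\gamma-1\Big)\sqrt{\frac{(n-1)\,T\ln T}{2}} .$$

*Proof. Upper bound.* Put $\lambda=\sqrt T$. In terms of the eigenvalues $\mu_i$ of $A$, define

$$\Phi=\ln\det A-\ln\det(I+A/\lambda)=\sum_i\ln\frac{\mu_i\lambda}{\mu_i+\lambda}\le n\ln\lambda .$$

An update increases $\Phi$ by

$$\ln(1+v)-\ln\big(1+z^\top(A+\lambda I)^{-1}z\big)\ \ge\ \max\{0,\ \ln(1+v)-1/\lambda\}.$$

The first $\lceil\lambda\rceil$ updates contain a negligible number of mistakes. After them the largest eigenvalue is at least $\gamma^2\lambda$ and the others are at least one, so $\Phi\ge\ln\lambda-O(1)$.

Let $m$ be the number of later mistakes. Theorem 1 gives $m=O(\sqrt{T\ln T})$. Summing over these mistakes,

$$\sum\ln(1+v)\le(n-1)\ln\lambda+O(1)+m/\lambda=(1+o(1))\tfrac{n-1}2\ln T .$$

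Since $(1+1/v)\ln(1+v)\ge1$, Cauchy–Schwarz and (2) give $m^2\le(E+m)\sum\ln(1+v)$. This is the required bound.

*Lower bound.* Fix $0<\theta<\alpha<1$ and apply Lemma 2 with

$$g=0,\qquad \nu=\frac1{\kappa-1}\sqrt{\frac{(n-1)\ln T}{2T}},\qquad m=\lfloor\theta(\kappa-1)^2\nu T\rfloor .$$

The total length is at most $T$ for large $T$. As $\theta$ can be arbitrarily close to one, it suffices to find $m$ strikes in the unit ball. By (3), the auxiliary examples have $\|z^\perp\|^2=O(1/T)$, so they lie in the unit ball and leave $\|B\|\le2$. We choose the strikes so that they enlarge $A$ evenly in $n-1$ directions.

*A moving frame.* Before the first strike, write $A=G_0G_0^\top$ with $G_0^\top u$ parallel to $e_1$. We maintain a factorization $A=GG^\top$. A strike is written as $z=Gp$ with $\|p\|^2=\nu$, after which we set

$$G'=G(I+pp^\top)^{1/2}=G(I+c\,pp^\top),\qquad c=\frac1{1+\sqrt{1+\nu}}\le\frac12 .$$

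Let $\tilde u=G^\top u$ and $\delta=G^\top d$. The remaining conditions on a strike are $\tilde u\cdot p=\delta\cdot p=1$. Since $\delta-p/\nu$ is orthogonal to $p$,

$$\tilde u'=\tilde u+cp,\qquad \delta'=\delta-p/\nu. \tag{8}$$

Let $r$ be the shortest vector with $\tilde u\cdot r=\delta\cdot r=1$. By Lemma 2, $\|r\|^2=O(1/T)=o(\nu)$. Let $P$ be the orthogonal projector onto $\{\tilde u,\delta\}^\perp$, which has rank $n-2\ge1$. Every unit vector $q$ in its range gives a strike

$$p=r+\sqrt{\nu-\|r\|^2}\;q .$$

The vector $\tilde u$ starts along $e_1$ with length $\Omega(\sqrt T)$. By (8) it moves by at most $m\sqrt\nu=o(\sqrt T)$. Hence $\|Pe_1\|=o(1)$ throughout.

*Choice of $q$.* Divide the strikes into runs of length $L=\lfloor T^{1/3}\rfloor$, labelled cyclically by $j=2,\dots,n$. In a run labelled $j$, fix an index $k\notin\{1,j\}$ and use the following rule.

- If $\|Pe_k\|\ge1/\ln T$, take $q=\pm Pe_k/\|Pe_k\|$.
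- Otherwise, take $q=\pm Pe_j/\|Pe_j\|$.

In both cases choose the sign so that $\delta_kq_k\le0$. In the second case, $\operatorname{tr}(I-P)=2$ implies

$$\|(I-P)e_j\|^2\le\|Pe_1\|^2+\|Pe_k\|^2=o(1),$$

so $q$ is well defined and equals $\pm e_j+o(1)$.

The first case is rare. By (8) and $\|r\|/\nu=O(1)$, every strike in the run satisfies

$$|\delta_k'|\ge|\delta_k|+\frac{|q_k|}{2\sqrt\nu}-O(1).$$

In the first case $|q_k|\ge1/\ln T$, while $|\delta_k|\le\sqrt V=O(\sqrt T)$ always. That case therefore occurs $O(\sqrt{T\nu}\ln T)=o(L)$ times per run. Consequently the sum of $pp^\top$ over a complete run is $L\nu(e_je_j^\top+o(1))$, uniformly over runs.

*Norms.* Since $L\nu\to0$, the product of the matrices $I+c\,pp^\top$ over $n-1$ consecutive complete runs is

$$I+cL\nu\sum_{j\ge2}e_je_j^\top+o(L\nu).$$

Its norm is at most $1+(\frac12+o(1))L\nu$. An incomplete cycle of runs contributes a factor $1+o(1)$. At all times we thus have $G=G_0H$ with

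$$\|H\|^2\le\exp\Big((1+o(1))\frac{m\nu}{n-1}\Big)\le T^{\theta/2+o(1)} .$$

The last $n-1$ rows of $G_0$ form a matrix of norm at most $\sqrt2$. Every strike therefore has $\|z^\perp\|^2\le2T^{\theta/2+o(1)}\nu=o(1)$. Its first coordinate is $\gamma<1$, so it lies in the unit ball for large $T$. ∎

### 3.5 High Dimension

With many features, each strike can use a new coordinate. A strike with $g>0$ also returns $g^2$ to $V$, and this can cover its whole cost. Define

$$D(\gamma)=\min_{0\le g<\kappa-1}\Big[\frac{1+2g}{1-\gamma^2(1+g)^2}-g^2\Big],\qquad \rho(\gamma)=\frac{(\kappa-1)^2}{(\kappa-1)^2+\max\{D(\gamma),0\}} .$$

**Theorem 3 (Exact Cumulative Error Rate)** *Fix $\gamma\in(0,1)$. As $T\to\infty$, $M(n,T,\gamma)/T\to\rho(\gamma)$ uniformly over $n\ge T$. Moreover, $\rho(\gamma)=1$ if and only if $\gamma\le(2^{1/3}-1)^{3/2}$.*

*Proof. Upper bound.* We may assume $D>0$. Summing over updates,

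$$\sum\ln\frac{1+v}{1+v^\perp}=\ln\frac{\det A}{\det B}\le\ln A_{11}\le\ln(1+T).$$

Since $v^\perp\le v\le1$, this gives $\sum(v-v^\perp)\le2\ln(1+T)$. Also $v^\perp\le\|z^\perp\|^2\le1-\gamma^2(1+g)^2$. For any $\varepsilon>0$, all but $2\ln(1+T)/\varepsilon$ updates therefore satisfy

$$v\le1-\gamma^2(1+g)^2+\varepsilon .$$

Let $m$ count the mistakes that satisfy this inequality. By Lemma 1, each lowers $V$ by at least

$$D_\varepsilon=\min_{0\le g\le\kappa-1}\Big[\frac{1+2g}{1-\gamma^2(1+g)^2+\varepsilon}-g^2\Big].$$

Any other round raises $V$ by at most $(\kappa-1)^2$. Hence $mD_\varepsilon\le\kappa^2+(\kappa-1)^2(T-m)$. By monotonicity and compactness, $D_\varepsilon\to D$ as $\varepsilon\to0$. This gives the upper bound, uniformly in $n$.

*Lower bound.* Fix $0<\theta<\rho(\gamma)$, so that $\theta\max\{D,0\}<(\kappa-1)^2(1-\theta)$. Let $g$ attain $D$. Choose constants $\nu$ slightly below $1-\gamma^2(1+g)^2$ and $\alpha$ slightly below $1-\theta$. Then $m=\lfloor\theta T\rfloor$ satisfies (6) for some $\varepsilon>0$, and Lemma 2 applies.

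For each strike, let $r$ be the least vector with $w\cdot r=0$ and $d\cdot r=1+g$. Let $j\ge3$ be an unused coordinate, so that $w_j=u_j=r_j=0$ and $Ae_j=e_j$. Then

$$z=r+\sqrt{\nu-r^\top A^{-1}r}\;e_j$$

is a strike. For large $T$ the construction uses at most $T$ rounds and $m+2\le T$ coordinates.

It remains to check norms. For an auxiliary example write $r=z$. By Lemma 2 and (3), there is a constant $K$ such that $\|r^\perp\|^2\le K\|B\|/T$ in every round after charging. The new coordinates are distinct, so

$$\|B\|\le3+2\sum\|r^\perp\|^2,$$

where the sum is over the earlier such rounds. The right side grows by a factor of at most $1+2K/T$ per round. Thus $\|B\|\le3e^{2K}$ and $\|r^\perp\|^2=O(1/T)$.

Strikes now have $\|z\|^2\le\gamma^2(1+g)^2+\nu+O(1/T)$, and auxiliary examples have $\|z\|^2=\gamma^2+O(1/T)$. Both are below one for large $T$.

*Threshold.* Rearranging shows that $D\le0$ exactly when

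$$\gamma^2\le\max_{g>0}\Big[\frac2{(1+g)^2}-\frac1{g^2}\Big].$$

The maximum is attained where $(1+g)^3=2g^3$, and it equals $(2^{1/3}-1)^3$. ∎

For $\gamma\ge1/3$ we have $g^2\le2g$ on the relevant range, so the minimum is at $g=0$ and $D=1/(1-\gamma^2)$. At $\gamma=1/2$, for instance, PA makes at most four mistakes, while the worst-case error rate of PAM tends to $3/7$.

## 4 Performance on Finite Datasets

The sequences of Section 3 use many distinct examples and depend on $T$. We now consider the fixed points

$$a_1=(1,0),\qquad b_1=(-\tfrac14,\tfrac12),\qquad a_2=(0,1),\qquad b_2=(\tfrac12,-\tfrac14).$$

The equations $w\cdot a_i=w\cdot b_i=1$ have the solutions $\omega_1=(1,\frac52)$ and $\omega_2=(\frac52,1)$. Swapping the coordinates exchanges the two pairs.

### 4.1 Two Update Patterns

For a symmetric $2\times2$ matrix $A$, let $\chi_i(A)=a_i^\top\operatorname{adj}(A)\,b_i$. This is linear in $A$, and $\chi_i(zz^\top)=\det(a_i,z)\det(b_i,z)$.

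**Lemma 3 (Alternation)** *Let $n=2$. Suppose that the current matrix $A_0$ has $\chi_i(A_0)<0$, that $w\cdot b_i=1$, and that $\ell_0=1-w\cdot a_i>0$. Present the pair $a_i,b_i$ repeatedly. Then every example causes an update, and $w\to\omega_i$. After $k\ge2$ pairs, $w\cdot b_i=1$ and*

$$0<1-w\cdot a_i\le\ell_0\big(4\|A_0\|/(k-1)\big)^2 .$$

*Proof.* Drop the index $i$. Adding $aa^\top$ or $bb^\top$ leaves $\chi$ unchanged. An update on $a$ with loss $\ell$ creates the positive loss $\ell|\chi|/(a^\top\operatorname{adj}(A)a)$ on $b$, and symmetrically. One pair therefore multiplies the loss on $a$ by

$$\frac{\chi^2}{\big(a^\top\operatorname{adj}(A)\,a\big)\big(b^\top\operatorname{adj}(A+aa^\top)\,b\big)} .$$

This is at most one by Cauchy–Schwarz. In the $k$-th pair both factors in the denominator are at least $(k-1)\det(a,b)^2=(k-1)/4$, while $|\chi|\le\|A_0\|$. This proves the estimate. The losses on both points tend to zero, so $w\to\omega_i$. ∎

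**Lemma 4 (Zigzag)** *Let $n=3$, $A=\operatorname{diag}(S,\sigma)$ with $\sigma\ge1$, and $w=(\bar w,w_3)$ with $|w_3|\le2$. Let $c\in\mathbb R^2$ have $\|c\|\le1$, and suppose that $0<x\cdot c<\frac12$ whenever $\|x-\bar w\|\le\varepsilon$. Present $J$ examples alternating between $z_\pm=(c,\pm\frac12)$, starting with one for which $w_3z_3\le0$. If*

$$10J(\sigma+J)\le\varepsilon\,\lambda_{\min}(S),$$

*then all are updates and all but the first are mistakes. Throughout, $\bar w$ stays within $\varepsilon$ of its initial value and $|w_3|\le2$.*

*Proof.* We use induction on the examples. The first loss lies in $(\frac12,2)$. After an update on $z_\pm$ we have $\pm w_3/2=1-\bar w\cdot c$. So $|w_3|\le2$ and $w\cdot z_\mp=2\bar w\cdot c-1\in(-1,0)$, provided that $\bar w$ is still in the disc.

The off-diagonal block $o$ of $A$ is always $0$ or $\pm c/2$, and $1\le A_{33}\le\sigma+J$. Since $A$ increases, the Schur complement $S'$ of $A_{33}$ satisfies $S'\succeq S$. The first two coordinates of $A^{-1}z$ form the vector $S'^{-1}(c-z_3o/A_{33})$, whose norm is at most $5/(4\lambda_{\min}(S))$. Also $v\ge1/(4A_{33})$, so $\tau\le8(\sigma+J)$. Each update thus moves $\bar w$ by at most $10(\sigma+J)/\lambda_{\min}(S)\le\varepsilon/J$. ∎

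### 4.2 Adversarial Order

**Theorem 4 (Finite Datasets)**

*(a) On any sequence drawn from a finite separable subset $Z$ of the unit ball, PAM makes $O(\sqrt T)$ mistakes in $T$ rounds. If $n=2$ it makes $O(\log T)$. The constants depend on $Z$.*

*(b) There is an infinite sequence of the points $a_1,b_1,a_2,b_2$ on which PAM makes $\Omega(\log T)$ mistakes in the first $T$ rounds, for all $T$.*

*(c) Embed these points in $\mathbb R^3$ with third coordinate zero, and add $(\frac18,\frac18,\pm\frac12)$. There is an infinite sequence of these six points on which PAM makes $\Omega(\sqrt T)$ mistakes in the first $T$ rounds, for all $T$.*

All six points satisfy $u\cdot z\ge1$ for $u=(4,4,0)$. PA therefore makes at most 32 mistakes on them in any order.

*Proof.* (a) If $z$ has caused $i$ earlier updates, then $A\succeq I+izz^\top$ and $1/v\ge i+1$. Let $m_z$ count the mistakes on $z$. By (2), $\sum_zm_z^2\le2E$, so $\sum_zm_z\le\sqrt{2|Z|E}$.

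Now let $n=2$. Consecutive updates on parallel examples must use strictly shorter and shorter vectors. Any $|Z|+1$ consecutive updates therefore include two independent vectors, and $\lambda_{\min}(A)=\Omega(i)$ after $i$ updates. Each mistake among updates $i+1,\dots,2i$ has $1/v=\Omega(i)$. By (2), applied to the first $2i$ updates, there are $O(1)$ such mistakes. Sum over $i=1,2,4,\dots$.

(b) Let $K$ be a large integer and $k_r=K^r$. Block $r=1,2,\dots$ has type $i=1$ for odd $r$ and $i=2$ for even $r$. It consists of $b_i$ followed by $k_r$ copies of the pair $a_i,b_i$. We claim that each block begins with a mistake, consists entirely of updates, and ends with

$$w=\omega_i+O(1/K),\qquad A/k_r=a_ia_i^\top+b_ib_i^\top+O(1/K), \tag{9}$$

where the constants are absolute. We argue by induction on $r$.

First, $\chi_1$ and $\chi_2$ are negative at the start of every block. Indeed,

$$\chi_1(I)=-\tfrac14,\qquad \chi_1(a_2a_2^\top)=-\tfrac14,\qquad \chi_1(b_2b_2^\top)=\tfrac3{64}.$$

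So a block of type 2 lowers $\chi_1$, while a block of type 1 leaves it unchanged. The case of $\chi_2$ is symmetric.

Next, the first example of a block is a mistake and leaves a loss in $(0,2)$ on $a_i$. In block 1 we start from $w=0$, and the update gives $w\cdot a_1=-\frac45$. For later blocks, by symmetry, it suffices to consider a change from type 1 to type 2. Ignore the error terms in (9) for the moment. Then $w\cdot b_2=-\frac18$, which is a mistake with loss $\frac98$. The vectors $a_1,b_1$ are orthogonal and of equal length in the inner product given by $A^{-1}$, and

$$b_2=\tfrac38a_1-\tfrac12b_1,\qquad a_2=\tfrac12a_1+2b_1 .$$

The update on $b_2$ therefore gives

$$w'\cdot a_2=\frac52+\frac98\cdot\frac{-13/16}{25/64}=\frac4{25}.$$

The weight update is continuous and unaffected by scaling $A$. For large $K$, the mistake and the loss in $(0,2)$ thus survive the error terms.

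Lemma 3 now applies with $\|A_0\|=O(k_{r-1})$ and yields (9). This proves the claim. Since $\Omega(\log T)$ blocks begin by round $T$, part (b) follows.

(c) Let $c=(\frac18,\frac18)$, so that $\omega_i\cdot c=\frac7{16}\in(0,\frac12)$. After block $r$, insert a zigzag of length $J_r=2\lfloor\eta\sqrt{k_r}\rfloor$, where $\eta$ is a small constant.

A zigzag of even length $J$ changes $\operatorname{diag}(S,\sigma)$ into $\operatorname{diag}(S+Jcc^\top,\sigma+J/4)$. The blocks therefore act on $(\bar w,S)$ exactly as in the plane, and leave $w_3$ and $\sigma$ unchanged. Since $\chi_i(cc^\top)=-\frac3{256}$, both $\chi_i(S)$ remain negative.

After block $r$ we have $\lambda_{\min}(S)\ge k_r/6$. If $J_r>0$ and $K\ge4$, then

$$\sigma+J_r\le1+\sum_{s\le r}J_s\le5\eta\sqrt{k_r}.$$

Lemma 4 thus applies with $\varepsilon=600\eta^2$. The zigzag adds only $O(\eta)$ to the errors in (9), so the induction in (b) goes through for small $\eta$ and large $K$. By any large round $T$, the last completed zigzag has $k_r=\Omega(T)$. It contains $J_r-1=\Omega(\sqrt T)$ mistakes. ∎

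### 4.3 Independent Examples

**Theorem 5 (I.I.D. Data)** *There is a fixed separable set of five points in the unit ball of $\mathbb R^3$ with the following property. For every large $T$, some distribution on this set causes PAM to make $\Theta(\sqrt T)$ mistakes in expectation on $T$ independent examples.*

*Proof.* The upper bound is Theorem 4(a). For the lower bound, put

$$f=\frac{17a_1+b_1}{308},\qquad c=-\tfrac18a_1+\tfrac54b_1=(-\tfrac7{16},\tfrac58).$$

Use $a_1,b_1,f$ with third coordinate zero, together with $z_\pm=(c,\pm\frac12)$. These points lie in the unit ball and satisfy $u\cdot z\ge1$ for $u=(18\omega_1,0)$. Give $f$ probability $1/T$, and give the other four points equal probabilities.

On the sequence $b_1,a_1,b_1,\dots$, Lemma 3 gives $\bar w\to\omega_1$. Since $\omega_1\cdot c=\frac98$, there is a constant $t_0$ such that $\bar w\cdot c>1$ from update $t_0$ onwards. Condition on the event that the first $t_0$ examples follow this sequence and that $f$ occurs exactly once, in the middle third of the rounds. The probability of this event is bounded away from zero. Given the position of $f$, the remaining examples are independent and uniform on the other four points.

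Until $f$ arrives, $z_\pm$ cause no update, and neither does a repeat of the last example that caused one. Each round after $t_0$ thus continues the alternation with probability $\frac14$. With probability $1-o(1)$, the state on the arrival of $f$ is

$$w=(\omega_1+o(1),\,0),\qquad A=\operatorname{diag}\big(k(a_1a_1^\top+b_1b_1^\top)+O(1),\ 1\big),\qquad k=\Omega(T).$$

In the coordinates $(\bar w\cdot a_1,\bar w\cdot b_1)$, the update on $f$ is asymptotically the Euclidean projection of $(1,1)$ onto the line $17x_1+x_2=308$. The result is $(18,2)+o(1)$, so $\bar w\cdot c=\frac14+o(1)$.

On a disc of small constant radius around the new $\bar w$, the points $a_1$ and $b_1$ cause no update and $0<x\cdot c<\frac12$. Lemma 4 applies with $J=\lfloor\eta\sqrt T\rfloor$ for a small constant $\eta$. Either of $z_\pm$ may come first, because $w_3=0$. Until the zigzag is complete, each round continues it with probability at least $\frac14$ and otherwise changes nothing. At least $T/3-1$ rounds remain, so all $J-1$ mistakes occur with probability $1-o(1)$. ∎

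## 5 Conclusion

We gave matching upper and lower bounds on the mistakes of hard margin, full covariance PAM on separable data. They are tight in order for all $n\ge2$, and tight in the leading constant for fixed $n\ge3$ and for $n\ge T$. No refinement of the analysis can give PAM the finite mistake bound of PA, even on four points in the plane.

These are worst-case results, and they do not contradict the experiments of [Nguyen *et al.*, 2011]. Inequality (2) indicates which data are favorable: the bound $\sqrt{2En\ln(1+T/n)}$ is small when the dimension is low and the examples that cause updates all have nearly the same margin under some separator.

We have not determined the leading constant for $n=2$, or the exact error rate when $n$ is a small constant multiple of $T$. The soft margin variants PAM-I and PAM-II use different step sizes and are not covered by our proofs.
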